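# Law-Invariant Convex Functionals on Orlicz Hearts: Continuity without Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuity of convex risk measures, and with it their robust representation, is usually derived from monotonicity. We show that on an atomless probability space, law invariance can take the place of monotonicity, and we determine on which Orlicz hearts it does. All real-valued law-invariant convex functionals on an Orlicz heart $M^\Phi$ are continuous if and only if $\Phi$ satisfies the $\nabla_2$-condition. In particular, this holds on $L^p$ for $1<p<\infty$ and fails on $L^1$. It also holds on $L^\infty$, where it implies the Fatou property. No monotonicity, cash-additivity, semicontinuity or boundedness is assumed. On an arbitrary Orlicz heart, every law-invariant convex functional has a robust representation on the algebraic interior of its domain, in which the only discontinuous terms are law-invariant linear functionals. The continuity theorem extends to functionals of continuous stochastic processes, provided that they are continuous on deterministic paths. Its analogue for summable cash flows fails on every Orlicz heart.

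**Key Words:** law invariance, automatic continuity, convex risk measures, deviation measures, acceptance sets, robust representations, Orlicz hearts

## 1 Introduction

The theory of coherent and convex risk measures, which goes back to Artzner et al. (1999), Föllmer and Schied (2002) and Frittelli and Rosazza Gianin (2002), rests on convex duality. If the risk $f(X)$ of a position $X$ depends only on its law, the dual representation takes the form

$$f(X)=\sup_{\xi}\left\{\int_0^1 q_X(t)q_\xi(t)\,dt-\gamma(\xi)\right\},\tag{1.1}$$

where $q_X$ and $q_\xi$ are quantile functions and $\gamma$ is a penalty function; see Kusuoka (2001) and Dana (2005). It follows from (1.1) that $f$ respects the convex order. In economic terms, a preference for diversification entails risk aversion.

Convexity alone does not give a dual representation, since infinite-dimensional Banach spaces carry discontinuous linear functionals. One would like to deduce the missing continuity from axioms that have an economic meaning. In the results known to us, it comes from the order. Ruszczyński and Shapiro (2006) obtain it from monotonicity. Cheridito and Li (2009) show that a convex monetary risk measure on an Orlicz heart is locally Lipschitz-continuous and has a robust representation as soon as its domain has non-empty algebraic interior. Gao and Xanthos (2024) weaken monotonicity to boundedness from above on order intervals. Law invariance has served to strengthen continuity that is already present. Jouini et al. (2006), Svindland (2010), Gao et al. (2018) and Bellini et al. (2021) start from some form of semicontinuity, and Chen et al. (2022) from monotonicity.

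Many functionals used in finance and insurance are not monotone. Examples are mean-variance criteria, the standard deviation premium principle and the deviation measures of Rockafellar et al. (2006). Their axiomatic theory therefore includes a continuity assumption.

In this paper we prove that law invariance and convexity alone produce continuity. The probability space is always atomless, and the main results are the following.

- Every law-invariant convex $f:M^\Phi\to(-\infty,\infty]$ is locally Lipschitz-continuous and satisfies (1.1) on the algebraic interior of its domain if and only if $\Phi$ satisfies the $\nabla_2$-condition (Theorem 4.6).
- On every Orlicz heart, (1.1) holds on the algebraic interior of the domain if law-invariant linear functionals are admitted as additional dual variables (Theorem 4.5). For instance, a real-valued law-invariant convex functional on $L^1$ agrees with a continuous one on $L\log L$ and on all symmetric positions.
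- Every real-valued law-invariant convex functional on $L^\infty$ has the Fatou property (Corollary 5.1). For real-valued functionals, this removes the semicontinuity assumption from the theorem of Jouini et al. (2006).
- The continuity theorem holds for random vectors and, given continuity in deterministic directions, for continuous processes (Theorem 4.4). It fails for $\ell^1$-valued positions (Proposition 5.4).

For *linear* functionals of scalar positions, the answer is due to Kwapień (1984) and Figiel and Kalton (2002), who describe the span of the differences $Y-Y'$ of identically distributed variables. Ber et al. (2023) treat bounded random vectors. The scalar cases of Proposition 4.2 and Lemma 4.3 belong to this theory. What is new here is the passage to convex functionals and convex sets, the representation on arbitrary Orlicz hearts, and the results for processes.

The paper is organized as follows. Section 2 fixes the notation. Section 3 shows that an algebraic interior point of a law-invariant convex set can be moved by any difference $Y-Y'$ of small, identically distributed positions without leaving the set. In Section 4, we decompose centered positions into such differences and derive the continuity and representation theorems. Section 5 contains applications and counterexamples.

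## 2 Notation and definitions

Let $(\Omega,\mathcal F,\mathbb P)$ be an atomless probability space. Every Borel probability measure on a Polish space is then the law of a random variable on $\Omega$. The same is true on each event of positive probability, equipped with the conditional measure. We write $X\sim Y$ if $X$ and $Y$ have the same law. The letter $U$ denotes a random variable that is uniform on $(0,1)$, and $\{x\}$ is the fractional part of $x$.

Positions take values in a separable real Banach space $(B,|\cdot|)$. The main case is $B=\mathbb R$. We call $X$ *centered* if $\mathrm E[X]=0$, *symmetric* if $X\sim-X$, and *simple* if it takes finitely many values. For integrable $X$ and $0<t\le1$, set

$$X^*(t):=\inf\{x\ge0:\mathbb P[|X|>x]\le t\},\qquad X^{**}(t):=\frac1t\int_0^tX^*(s)\,ds .$$

The function $X^{**}$ is decreasing, and $tX^{**}(t)$ is the maximum of $\mathrm E[|X|1_A]$ over all events $A$ of probability $t$.

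**Definition 2.1** *A rearrangement invariant space is a Banach space $\mathcal X$ with $L^\infty\subset\mathcal X\subset L^1$ such that $X\in\mathcal X$ and $Y^*\le X^*$ imply $Y\in\mathcal X$ and $\|Y\|\le\|X\|$. It has the Hardy property if*

(H) *there is a constant $h$ such that $X^{**}(U)\in\mathcal X$ and $\|X^{**}(U)\|\le h\|X\|$ for all $X\in\mathcal X$.*

*By $\mathcal X(B)$ we denote the Banach space of all Borel measurable $X:\Omega\to B$ with $|X|\in\mathcal X$, normed by $\|X\|:=\||X|\|$.*

The inclusion of $\mathcal X$ in $L^1$ is a positive operator between Banach lattices, and therefore continuous. Clearly, $L^\infty$ satisfies (H).

**Definition 2.2** *A functional $f$ on $\mathcal X(B)$ is law-invariant if $f(X)=f(Y)$ whenever $X\sim Y$. A set is law-invariant if its indicator function is. By $\mathcal Z$ we denote the linear space of all finite sums*

$$\sum_{i=1}^n(Y_i-Y_i'),\qquad Y_i,Y_i'\in\mathcal X(B),\quad Y_i\sim Y_i'.$$

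A linear functional is law-invariant exactly if it vanishes on $\mathcal Z$.

Norms and membership in a law-invariant set $\mathcal C$ also make sense for random variables on an extension of $\Omega$, and we use the same notation for them. If $\mathcal C$ is convex, it remains so on the extension, because the joint law of any two variables can be reproduced on $\Omega$.

The algebraic interior $\operatorname{core}(\mathcal C)$ consists of all $X\in\mathcal C$ such that, for every $Y\in\mathcal X(B)$, one has $X+tY\in\mathcal C$ for all small $t>0$. This notion refers only to directions $Y$ defined on the original space $\Omega$. We set $\operatorname{dom}f:=\{f<\infty\}$. A convex function with values in $(-\infty,\infty]$ that is bounded from above on a non-empty open set is locally Lipschitz-continuous on the interior of its domain; see Section 2.2 of Zălinescu (2002).

Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is convex with $\Phi(0)=0$ and $\lim_{x\to\infty}\Phi(x)=\infty$, and $\Psi$ is its conjugate. The Orlicz space $L^\Phi$ and the Orlicz heart $M^\Phi$ consist of all $X$ such that $\mathrm E[\Phi(c|X|)]<\infty$ for some $c>0$ and for all $c>0$, respectively. Both are rearrangement invariant under the Luxemburg norm

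$$\|X\|:=\inf\{\lambda>0:\mathrm E[\Phi(|X|/\lambda)]\le1\}.$$

The dual of $M^\Phi$ is $L^\Psi$, and we denote the dual norm by $\|\cdot\|_\Phi^*$; see Edgar and Sucheston (1992). For $X\in M^\Phi$ and $\xi\in L^\Psi$, or $X\in L^\infty$ and $\xi\in L^1$, the Hardy–Littlewood inequality gives

$$\langle X,\xi\rangle:=\int_0^1q_X(t)q_\xi(t)\,dt=\max_{X'\sim X}\mathrm E[X'\xi]=\max_{\xi'\sim\xi}\mathrm E[X\xi'].\tag{2.1}$$

The map $X\mapsto\langle X,\xi\rangle$ is sublinear, continuous and increasing in the convex order; see Dana (2005).

The decisive condition on $\Phi$ is

($\nabla_2$) there exist $a>1$ and $x_0\ge0$ such that $\Phi(ax)\ge2a\,\Phi(x)$ for all $x\ge x_0$.

It holds for $x^p$ with $p>1$ and for $e^x-1$, but not for $x$ or $x\log(1+x)$. Its relation to (H) is classical; see Bennett and Sharpley (1988). We prove the version that we need.

**Lemma 2.3** *If $\Phi$ satisfies* ($\nabla_2$), *then $M^\Phi$ and $L^\Phi$ satisfy* (H). *Otherwise, there is a non-negative $X\in M^\Phi$ with $X^{**}(U)\notin L^\Phi$.*

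*Proof.* Under ($\nabla_2$), one has $\Phi(x/a)\le\Phi(x)/(2a)+\Phi(x_0)$ for all $x\ge0$. By iteration,

$$\Phi(a^{-k}x)\le(2a)^{-k}\Phi(x)+2\Phi(x_0).$$

Let $\|X\|\le1$ and $X_k:=X^*((2a)^{-k}U)$. Since $\mathrm E[\Phi(cX_k)]\le(2a)^k\,\mathrm E[\Phi(c|X|)]$ for all $c>0$, the variable $X_k$ is in $M^\Phi$ if $X$ is. Moreover, $\|X_k\|\le(1+2\Phi(x_0))a^k$. Now (H) follows from

$$X^{**}(U)=\int_0^1X^*(sU)\,ds\le\sum_{k\ge1}(2a)^{1-k}X_k .$$

Conversely, suppose that $X^{**}(U)\in L^\Phi$ for all non-negative $X\in M^\Phi$. Then $\|X^{**}(U)\|$ is bounded on the unit ball of $M^\Phi$ by some $h\ge1$. Otherwise, there would be $X_n$ in the ball with $\|X_n^{**}(U)\|\ge4^n$, and $\sum_n2^{-n}|X_n|$ would violate the assumption.

If ($\nabla_2$) fails, there exists for every $a>h$ an $x$ with $\Phi(x)\ge1$ and $\Phi(ax)<2a\Phi(x)$. Put $\varepsilon:=1/\Phi(ax)\le1/a$ and $X:=ax1_A$, where $\mathbb P[A]=\varepsilon$. Then $\|X\|\le1$, and convexity of $\Phi$ gives

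$$1\ge\int_\varepsilon^{a\varepsilon/h}\Phi\Big(\frac{ax\varepsilon}{ht}\Big)dt\ge\frac{a\varepsilon\Phi(x)}h\log\frac ah\ge\frac1{2h}\log\frac ah .$$

This is impossible for large $a$. □

## 3 Acceptance sets

In this section, $\mathcal X$ is any rearrangement invariant space and $B$ any separable Banach space. We fix a law-invariant convex set $\mathcal C\subset\mathcal X(B)$ of acceptable positions and a point $X_0\in\operatorname{core}(\mathcal C)$. Then

$$p(X):=\inf\{\lambda>0:X_0+X/\lambda\in\mathcal C\text{ and }X_0-X/\lambda\in\mathcal C\}\tag{3.1}$$

is a real-valued seminorm on $\mathcal X(B)$, and $p(X)<1$ implies $X_0+X\in\mathcal C$.

We first show that $X_0$ tolerates a small amount of independent noise. This requires an argument, because $\Omega$ need not carry any non-constant variable that is independent of $X_0$.

**Lemma 3.1** *Let $N\in\mathcal X(B)$, and let $\hat N\sim N$ be defined on an extension of $\Omega$ and independent of $\mathcal F$. Then $X_0+t\hat N\in\mathcal C$ for all small $t>0$.*

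*Proof.* Choose a partition $(A_n)_{n\ge1}$ of $\Omega$ with $\mathbb P[A_n]=2^{-n}$ and a countably valued $D$ with $|D-X_0|\le1/n$ on $A_n$. The variable $D$ and the events $A_n$ generate a countable partition. So there is an $N'\sim N$ on $\Omega$ that is independent of this partition. The variable

$$Y:=N'+\sum_{n\ge1}n(D-X_0)1_{A_n}$$

belongs to $\mathcal X(B)$, since $|Y|\le|N'|+1$. Hence $X_0+Y/n\in\mathcal C$ for some $n$, which we now fix. On $A_n$, this position equals $D+N'/n$. Define $S:=D$ on $A_n$ and $S:=X_0+Y/n$ elsewhere. Then

$$S+1_{A_n}\hat N/n\ \sim\ X_0+Y/n\ \in\ \mathcal C .$$

Split $\Omega$ into $m:=2^n$ events $E_1,\dots,E_m$ of equal probability, and choose $S_j$ on $\Omega$ with $(S_j,1_{E_j})\sim(S,1_{A_n})$. Each $S_j+1_{E_j}\hat N/n$ lies in $\mathcal C$. Averaging gives

$$\bar S+\frac{\hat N}{nm}\in\mathcal C,\qquad\text{where }\bar S:=\frac1m\sum_{j=1}^mS_j .$$

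Since $\bar S$ is defined on $\Omega$, there is an $s>0$ with $X_0+s(X_0-\bar S)\in\mathcal C$. Therefore $\mathcal C$ contains

$$\frac1{1+s}\big(X_0+s(X_0-\bar S)\big)+\frac s{1+s}\Big(\bar S+\frac{\hat N}{nm}\Big)=X_0+\frac{s}{(1+s)nm}\hat N .$$

Smaller multiples of $\hat N$ are covered by convexity. □

The next proof follows the summation argument in Lemma 4.1 of Cheridito and Li (2009). Lévy's reflection device takes over the role that monotonicity plays there.

**Lemma 3.2** *There is a $\delta>0$ such that $X_0+N\in\mathcal C$ for every symmetric $N$, on any extension of $\Omega$, that is independent of $X_0$ and satisfies $\|N\|\le\delta$.*

*Proof.* Otherwise, there are symmetric $N_n$, each independent of $X_0$, with $\|N_n\|\le4^{-n}$ and $X_0+N_n\notin\mathcal C$. By law invariance, we may assume that $\mathcal F,N_1,N_2,\dots$ are independent. The series $N:=\sum_n2^nN_n$ converges in norm and almost surely. By Lemma 3.1, $X_0+tN\in\mathcal C$ for some $t>0$.

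Fix $n$ with $t2^n\ge1$, and let $N'$ arise from $N$ by changing the signs of all terms except the $n$-th. Then $(X_0,N')\sim(X_0,N)$, so $X_0+tN'\in\mathcal C$. The midpoint of $X_0+tN$ and $X_0+tN'$ is $X_0+t2^nN_n$. Since $X_0\in\mathcal C$, convexity gives $X_0+N_n\in\mathcal C$, a contradiction. □

We can now remove both the symmetry and the independence.

**Theorem 3.3** *There is a constant $c$ such that*

$$p(Y-Y')\le c\|Y\|\quad\textit{for all }Y,Y'\in\mathcal X(B)\textit{ with }Y\sim Y'.\tag{3.2}$$

*Proof.* Let $\hat X_0\sim X_0$ be independent of $\mathcal F$. For small $s>0$, Lemma 3.1 gives $X_0-2s\hat X_0\in\mathcal C$. Also $X_0+2sX_0\in\mathcal C$, because $X_0\in\operatorname{core}(\mathcal C)$. So we can fix $s>0$ with

$$X_0+s(X_0-\hat X_0)\in\mathcal C.\tag{3.3}$$

Let $Y\sim Y'$ and $\|Y\|\le\delta/4$, with $\delta$ from Lemma 3.2. Take $\hat Y\sim Y$ such that $\mathcal F$, $\hat X_0$ and $\hat Y$ are independent. Each of $2(Y-\hat Y)$ and $2(\hat Y-Y')$ is symmetric, independent of $\hat X_0$ and of norm at most $\delta$. Lemma 3.2, law invariance and convexity yield

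$$\hat X_0+Y-Y'\in\mathcal C.\tag{3.4}$$

Combining (3.3) and (3.4) with weights $1/(1+s)$ and $s/(1+s)$, we obtain

$$X_0+\frac s{1+s}(Y-Y')\in\mathcal C .$$

The roles of $Y$ and $Y'$ can be exchanged. Hence (3.2) holds with $c=4(1+s)/(s\delta)$. □

On an Orlicz heart, the estimate extends to sums of arbitrarily many differences, with the norm of the sum on the right-hand side.

**Proposition 3.4** *Let $\mathcal X=M^\Phi$. Then $B+\mathcal Z$ is dense in $M^\Phi(B)$, and $p(X)\le c\|X\|$ for all $X\in\mathcal Z$.*

*Proof.* For uniform $V$, $a\in[0,1)$ and $v\in B$, one has

$$v\,(1_{\{V<a\}}-a)=v\{V-a\}-vV.\tag{3.5}$$

The two terms on the right have the same law. So (3.5) lies in $\mathcal Z$, and its $p$-seminorm is at most $c|v|\|1\|$.

A simple centered $X$ can be written as $x(U)$ for a suitable $U$ and a finite sum $x(u)=\sum_jv_j(1_{\{u<a_j\}}-a_j)$. In particular, $X\in\mathcal Z$. The variables $X^k:=x(\{U+k/n\})$, $k=1,\dots,n$, have the law of $X$, and their average is

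$$\bar X=\frac1n\sum_jv_j\big(1_{\{\{nU\}<\{na_j\}\}}-\{na_j\}\big).$$

By (3.2) and (3.5),

$$p(X)\le\frac1n\sum_{k=1}^np(X-X^k)+p(\bar X)\le c\|X\|+\frac cn\|1\|\sum_j|v_j| .$$

Letting $n\to\infty$ gives $p(X)\le c\|X\|$.

Next, choose finitely valued Borel maps $\varphi_n:B\to B$ with $\varphi_n(b)\to b$ and $|\varphi_n(b)-b|\le|b|$. One can take the nearest of the first $n$ points of a dense sequence that starts with $0$. By dominated convergence, $\|\varphi_n(Y)-Y\|\to0$ for every $Y\in M^\Phi(B)$. This proves density.

For $X=\sum_i(Y_i-Y_i')\in\mathcal Z$, the variables $X_n:=\sum_i(\varphi_n(Y_i)-\varphi_n(Y_i'))$ are simple and centered, and they converge to $X$ in norm. Since $Y_i-\varphi_n(Y_i)\sim Y_i'-\varphi_n(Y_i')$, (3.2) gives $p(X-X_n)\to0$. Thus $p(X)\le c\|X\|$. □

## 4 Robust representations

### 4.1 Sums of differences

We now determine which positions are controlled by Theorem 3.3. We work in $C[0,1]$, from which the results pass to all its quotient spaces. These include $\mathbb R^d$ and $C([0,T],\mathbb R^d)$.

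Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ carry Lebesgue measure, and consider the measure-preserving maps

$$g_1(x,y):=(x+3y,y),\qquad g_2(x,y):=(x,y+3x).$$

Part (i) of the next lemma is a form of the expansion property found by Margulis (1973) and Gabber and Galil (1981). For the use of spectral gaps in automatic continuity, see Rosenblatt (1985). It matters here that $g_1$ and $g_2$ do not depend on the variable that is decomposed.

**Lemma 4.1** *Let $X$ be a centered random variable on $\mathbb T^2$ with $|X|\le r$. Then*

$$X=(Y_1-Y_1\circ g_1)+(Y_2-Y_2\circ g_2),$$

*where*

(i) *$|Y_i|\le50r$ if $X$ is real-valued;*

(ii) *$|Y_i|\le150r$ if $X$ takes its values in a compact subset of $C[0,1]$.*

*Proof.* (i) Let $F\in L^2(\mathbb T^2)$ be centered with $\|F\|_2=1$. We claim that $\|F-F\circ g_i\|_2>1/5$ for some $i$. By symmetry, we may assume that the Fourier coefficients of $F$ have $\ell^2$-norm at least $1/\sqrt2$ on

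$$I:=\{(k,l)\in\mathbb Z^2\setminus\{0\}:|l|\le|k|\}.$$

Composition with $g_1^{\pm1}$ moves the frequency $(k,l)$ to $(k,l\pm3k)$. The set $I$ and its two images are pairwise disjoint. If $\|F-F\circ g_1\|_2\le1/5$, the coefficients of $F$ would have norm at least $1/\sqrt2-1/5>1/2$ on each image. This contradicts Parseval's identity.

Applied to multiples of $1_A-\mathbb P[A]$, the claim gives

$$\|1_A-\mathbb P[A]\|_1=2\|1_A-\mathbb P[A]\|_2^2\le50\sum_i\|1_A-1_A\circ g_i^{-1}\|_1 .$$

For $F\in L^1(\mathbb T^2)$, we insert $A=\{F>t\}$ and integrate over $t\in\mathbb R$ to get

$$\|F-\mathrm E[F]\|_1\le50\sum_i\|F-F\circ g_i^{-1}\|_1 .$$

Consequently, $(F-F\circ g_1^{-1},F-F\circ g_2^{-1})\mapsto\mathrm E[XF]$ is a well-defined linear functional of norm at most $50r$ on a subspace of $L^1\oplus_1L^1$. By the Hahn–Banach theorem, it is given by a pair $(Y_1,Y_2)$ with $|Y_i|\le50r$. Then $\mathrm E[XF]=\sum_i\mathrm E[(Y_i-Y_i\circ g_i)F]$ for all $F$, which proves (i).

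(ii) The paths of $X$ are equicontinuous. So there are piecewise linear interpolations $X_j$ of $X$, on deterministic finite grids, with $|X-X_j|\le2^{-j}r$ for $j\ge1$. Set $\Delta_1:=X_1$ and $\Delta_j:=X_j-X_{j-1}$ for $j\ge2$. Each $\Delta_j$ is centered, piecewise linear and bounded by $3\cdot2^{-j}r$. Apply (i) at each node of $\Delta_j$ and interpolate the solutions linearly. This decomposes $\Delta_j$ with terms bounded by $150\cdot2^{-j}r$. Summation over $j$ completes the proof. □

Unbounded positions are handled by a dyadic block decomposition, as in the scalar theory of Figiel and Kalton (2002).

**Proposition 4.2** *Let $B$ be a quotient of $C[0,1]$. There is a constant $\kappa$ such that every integrable centered $X:\Omega\to B$ can be written as*

$$X=\sum_{i=1}^6(Y_i-Y_i')\quad\textit{with}\quad Y_i\sim Y_i'\quad\textit{and}\quad|Y_i|\le\kappa X^{**}(U)$$

*for some uniform $U$.*

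*Proof.* First let $B=C[0,1]$, and put $w_k:=X^{**}(2^{-k-1})$ for $k\ge1$. Since $\mathbb P[|X|>w_k]\le2^{-k-1}$, the closed ball of radius $w_k$ contains a compact set $K_k$ with $\mathbb P[X\in K_k]\ge1-2^{-k}$. We can therefore choose successively disjoint events $A_k\subset\{X\in K_k\}$ with $\mathbb P[A_k]=2^{-k}$. Define

$$v_k:=2^k\sum_{j\ge k}\mathrm E[X1_{A_j}],\qquad D_k:=(X-v_k)1_{A_k}+v_{k+1}1_{A_{k+1}}.$$

Since $v_1=0$, we have $X=\sum_kD_k$. The identity $\mathrm E[X1_{A_k}]=2^{-k}v_k-2^{-k-1}v_{k+1}$ shows that $D_k$ is centered. Moreover, $|v_k|\le2X^{**}(2^{1-k})$. So $D_k$ takes its values in a compact set, and $|D_k|\le3w_k$.

Choose $U$ with $2^{-k}<U\le2^{1-k}$ on $A_k$. Then

$$w_k\le4X^{**}(2^{1-k})\le4X^{**}(U)\quad\text{on }A_k\cup A_{k+1}.$$

Let $D$ be the sum of the $D_k$ with odd $k$. The corresponding blocks $A_k\cup A_{k+1}$ are disjoint. For each block, realize the conditional law of $D_k$ on $\mathbb T^2$, apply Lemma 4.1(ii), and reproduce the joint law of the four resulting terms on the block. Pasting the blocks together gives $Y_1\sim Y_1'$ and $Y_2\sim Y_2'$ with

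$$D':=(Y_1-Y_1')+(Y_2-Y_2')\sim D,\qquad|Y_i|\le1800\,X^{**}(U).$$

Thus $D=D'+(D-D')$ is a sum of three differences of the required kind. The even indices give the other three, with all terms set to zero on $A_1$.

Now let $\pi:C[0,1]\to B$ be a continuous linear surjection. By the theorem of Bartle and Graves (1952), $\pi$ has a continuous right inverse $\sigma$ with $|\sigma(b)|\le r|b|$ for some $r$. The variable $\tilde X:=\sigma(X)-\mathrm E[\sigma(X)]$ satisfies $\pi\tilde X=X$ and $\tilde X^{**}\le2rX^{**}$. It remains to decompose $\tilde X$ and apply $\pi$. □

The function $X^{**}$ cannot be avoided.

**Lemma 4.3** *Let $X\ge0$, and suppose that $X-\mathrm E[X]=\sum_{i=1}^n(Y_i-Y_i')$ for real integrable $Y_i\sim Y_i'$. Then*

$$X^{**}(t)\le(2n+1)\Big(\mathrm E[X]+2\sum_{i=1}^nY_i^*(t)\Big),\qquad0<t<1.\tag{4.1}$$

*Proof.* Take an event $A_0$ of probability $t$ with $\mathrm E[X1_{A_0}]=tX^{**}(t)$. Let $A$ be the union of $A_0$ and all the events $\{|Y_i|>Y_i^*(t)\}$ and $\{|Y_i'|>Y_i^*(t)\}$. Then $\mathbb P[A]\le(2n+1)t$. The parts of $Y_i$ and $Y_i'$ that exceed $Y_i^*(t)$ in absolute value vanish outside $A$ and have equal expectations. Hence

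$$|\mathrm E[(Y_i-Y_i')1_A]|\le2\,\mathbb P[A]\,Y_i^*(t).$$

Since $X\ge0$, we have $tX^{**}(t)\le\mathrm E[X1_A]$, and (4.1) follows. □

### 4.2 Automatic continuity

The following theorem is the law-invariant counterpart of Lemma 4.1 and Theorem 4.2(i) of Cheridito and Li (2009). It applies to $L^\infty$ and, under ($\nabla_2$), to $M^\Phi$ and $L^\Phi$.

**Theorem 4.4** *Let $\mathcal X$ satisfy* (H), *and let $B$ be a quotient of $C[0,1]$.*

(i) *Let $\mathcal C\subset\mathcal X(B)$ be law-invariant and convex, and $X_0\in\operatorname{core}(\mathcal C)$. If $X_0+b\in\mathcal C$ for all $b\in B$ of small norm, then $X_0\in\operatorname{int}(\mathcal C)$.*

(ii) *Let $f:\mathcal X(B)\to(-\infty,\infty]$ be law-invariant and convex, and $X_0\in\operatorname{core}(\operatorname{dom}f)$. If $b\mapsto f(X_0+b)$ is continuous at $0\in B$, then $f$ is Lipschitz-continuous on a neighborhood of $X_0$.*

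*If $B$ is finite-dimensional, the two assumptions involving $b$ hold automatically.*

*Proof.* (i) Let $p$ be the seminorm (3.1). Proposition 4.2, Theorem 3.3 and (H) give $p(X)\le6c\kappa h\|X\|$ for all centered $X\in\mathcal X(B)$. By assumption, $p$ is continuous on $B$. The expectation is a bounded operator from $\mathcal X(B)$ to $B$, and

$$p(X)\le p(X-\mathrm E[X])+p(\mathrm E[X]).$$

So $\{p<1\}$ contains a ball around $0$.

(ii) The restriction of $f$ to any line through $X_0$ is convex and finite near $X_0$, and hence continuous at $X_0$. Therefore $X_0$ lies in the algebraic interior of

$$\mathcal C:=\{X:f(X)\le f(X_0)+1\}.\tag{4.2}$$

By (i), $f$ is bounded from above near $X_0$, which implies (ii).

The last statement holds because in finite dimensions, the algebraic interior of a convex set is its interior, and convex functions are continuous on the interior of their domain. □

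### 4.3 Robust representation on Orlicz hearts

In this subsection, $B=\mathbb R$ and $\mathcal X=M^\Phi$. Put $\mathcal H:=\mathbb R+\mathcal Z$. By Proposition 4.2, $\mathcal H$ contains every $X$ with $X^{**}(U)\in M^\Phi$. It also contains every symmetric $X\in M^\Phi$, since $X=X/2-(-X/2)$.

Let $\mathcal T$ be the set of all law-invariant linear functionals $\tau$ on $M^\Phi$ with $\tau(1)=0$, that is, the algebraic annihilator of $\mathcal H$. As $\mathcal H$ is dense, every non-zero element of $\mathcal T$ is discontinuous. For a law-invariant convex $f$, define

$$f^\#(\xi,\tau):=\sup_{X\in M^\Phi}\{\langle X,\xi\rangle+\tau(X)-f(X)\},\qquad\xi\in L^\Psi,\ \tau\in\mathcal T .$$

By (2.1), the supremum is unchanged if $\langle X,\xi\rangle$ is replaced by $\mathrm E[X\xi]$. The next theorem needs no growth condition on $\Phi$.

**Theorem 4.5** *Let $f:M^\Phi\to(-\infty,\infty]$ be law-invariant and convex. Then*

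$$f(X)=\max_{\xi\in L^\Psi,\ \tau\in\mathcal T}\{\langle X,\xi\rangle+\tau(X)-f^\#(\xi,\tau)\}\quad\textit{for all }X\in\operatorname{core}(\operatorname{dom}f).\tag{4.3}$$

*If $f$ is real-valued, there is a unique continuous $f_0:M^\Phi\to\mathbb R$ that agrees with $f$ on $\mathcal H$. It is law-invariant and convex.*

*Proof.* Let $X_0\in\operatorname{core}(\operatorname{dom}f)$. The directional derivative of $f$ at $X_0$ is real-valued and sublinear. The algebraic Hahn–Banach theorem therefore yields a linear functional $\ell$ with

$$\ell(X)\le f(X_0+X)-f(X_0)\quad\text{for all }X\in M^\Phi.\tag{4.4}$$

Let $p$ be the seminorm (3.1) of the set (4.2). Then $|\ell|\le p$. By Proposition 3.4 and the continuity of the expectation, $p$ is norm-continuous on $\mathcal H$. So there is a $\xi\in L^\Psi$ with $\ell(X)=\mathrm E[X\xi]$ for all $X\in\mathcal H$. The remainder $\tau(X):=\ell(X)-\mathrm E[X\xi]$ belongs to $\mathcal T$. By (4.4) and (2.1),

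$$f^\#(\xi,\tau)=\ell(X_0)-f(X_0)\le\langle X_0,\xi\rangle+\tau(X_0)-f(X_0).$$

On the other hand, no term on the right of (4.3) exceeds $f(X)$, by the definition of $f^\#$. This proves (4.3).

If $f$ is real-valued, set

$$f_0(X):=\sup_{\xi,\tau}\{\langle X,\xi\rangle-f^\#(\xi,\tau)\}.$$

This functional is law-invariant, convex and lower semicontinuous, and by (4.3) it equals $f$ on $\mathcal H$. The continuity of $p$ on $\mathcal H$, for $X_0=0$, shows that $f\le f(0)+1$ on a ball of $\mathcal H$. By density and lower semicontinuity, $f_0\le f(0)+1$ on a ball of $M^\Phi$. Every $X\in M^\Phi$ is the midpoint of a point of this ball and a point of $\mathcal H$. Thus $f_0$ is real-valued and continuous. Uniqueness follows from the density of $\mathcal H$. □

**Theorem 4.6** *The following conditions are equivalent:*

(i) *$\Phi$ satisfies* ($\nabla_2$).

(ii) *$\operatorname{core}(\mathcal C)=\operatorname{int}(\mathcal C)$ for every law-invariant convex set $\mathcal C\subset M^\Phi$.*

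(iii) *For every law-invariant convex $f:M^\Phi\to(-\infty,\infty]$ and every $X\in\operatorname{core}(\operatorname{dom}f)$, the functional $f$ is Lipschitz-continuous near $X$, and*

$$f(X)=\max_{\xi\in L^\Psi}\{\langle X,\xi\rangle-f^\#(\xi,0)\}.\tag{4.5}$$

(iv) *Every law-invariant convex $f:M^\Phi\to\mathbb R$ is continuous.*

(v) *Every law-invariant convex $f:M^\Phi\to\mathbb R$ is increasing in the convex order.*

(vi) *$\mathcal T=\{0\}$.*

*Proof.* Assume (i). By Lemma 2.3, $M^\Phi$ satisfies (H). Hence $\mathcal H=M^\Phi$, which is (vi). Theorems 4.4 and 4.5 now give (ii) and (iii), and (iii) implies (iv) and (v).

If (i) fails, Lemma 2.3 provides a non-negative $X\in M^\Phi$ with $X^{**}(U)\notin L^\Phi$. By Lemma 4.3, $X\notin\mathcal H$. Extending a Hamel basis of $\mathcal H$, we find a $\tau\in\mathcal T$ with $\tau(X)=-1$. So (vi) fails. Since $\tau$ is discontinuous, (iii) and (iv) fail. The set $\{\tau<1\}$ has empty interior and contains $0$ in its algebraic interior, so (ii) fails. Finally, $\tau(X)<\tau(\mathrm E[X])$, which contradicts (v). □

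Under ($\nabla_2$), we obtain a complete list of the real-valued law-invariant convex functionals.

**Corollary 4.7** *Let $\Phi$ satisfy* ($\nabla_2$). *The law-invariant convex functionals $f:M^\Phi\to\mathbb R$ are exactly the maps* (1.1) *for which $\gamma:L^\Psi\to(-\infty,\infty]$ is not identically $\infty$ and satisfies*

$$\inf_\xi\{\gamma(\xi)-b\|\xi\|_\Phi^*\}>-\infty\ \textit{ for some }b>0,\qquad\inf_\xi\{\gamma(\xi)-n\|\xi\|_1\}>-\infty\ \textit{ for all }n\ge1.$$

*Proof.* Let $\gamma$ have these properties. Every $X\in M^\Phi$ is a sum $X_1+X_2$ with $\|X_1\|\le b/2$ and $|X_2|\le n/2$ for some $n$. Then $\langle X,\xi\rangle\le(b\|\xi\|_\Phi^*+n\|\xi\|_1)/2$. So (1.1) is real-valued, and it is law-invariant and convex by (2.1).

Conversely, given $f$, take $\gamma=f^\#(\cdot,0)$. The first condition holds because $f$ is bounded near $0$. The second holds if $f$ is bounded from above on $\{|X|\le n\}$. For such $X$, the variable $2(X-\mathrm E[X])$ is dominated in the convex order by $4n\epsilon$, where $\epsilon$ is a symmetric random sign. Convexity and Theorem 4.6(v) give

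$$f(X)\le\tfrac12f(4n\epsilon)+\tfrac12\max\{f(2n),f(-2n)\}.\qquad\square$$

## 5 Examples

### 5.1 Deviation measures

A real-valued deviation measure is a sublinear functional $D$ that is unchanged by the addition of constants and strictly positive on non-constant positions. Its duality theory in Rockafellar et al. (2006) is developed on $L^2$ under the assumption of lower semicontinuity.

If $D:M^\Phi\to\mathbb R$ is law-invariant and ($\nabla_2$) holds, this assumption is redundant. By Theorem 4.6 and positive homogeneity, $D$ is Lipschitz-continuous, and

$$D(X)=\max_{\xi\in\mathcal Q}\int_0^1q_X(t)q_\xi(t)\,dt$$

for a bounded set $\mathcal Q$ of centered elements of $L^\Psi$.

If ($\nabla_2$) fails, take a non-zero $\tau\in\mathcal T$. Then

$$D(X):=\mathrm E\big[|X-\mathrm E[X]|\big]+|\tau(X)|$$

is a real-valued law-invariant deviation measure. Since $\tau$ vanishes on a dense subspace, $D$ is not lower semicontinuous.

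### 5.2 Bounded and non-integrable positions

Jouini et al. (2006), and Svindland (2010) for general atomless spaces, proved that a norm-lower semicontinuous law-invariant convex functional on $L^\infty$ is $\sigma(L^\infty,L^1)$-lower semicontinuous. For real-valued functionals, Theorem 4.4 shows that the first hypothesis is always satisfied. Together with the Fenchel–Moreau theorem and (2.1), this gives the following.

**Corollary 5.1** *Every law-invariant convex $f:L^\infty\to\mathbb R$ is norm-continuous, has the Fatou property, and is of the form* (1.1) *with $\xi$ ranging over $L^1$.*

Delbaen (2009) showed that real-valued risk measures on solid rearrangement invariant spaces force integrability. A related obstruction holds without monotonicity or solidity.

**Corollary 5.2** *Let $\mathcal Y$ be a law-invariant vector space of real random variables that contains $L^\infty$ and a non-integrable element. If $f:\mathcal Y\to\mathbb R$ is law-invariant and convex, then $f(X)=f(\mathrm E[X])$ for all $X\in L^\infty$. In particular, $\mathcal Y$ carries no real-valued law-invariant deviation measure.*

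*Proof.* The difference $N$ of two independent copies of a non-integrable element is symmetric, non-integrable and in $\mathcal Y$. Put $N_n:=N1_{\{|N|\le n\}}$. Since $2N_n-N\sim N$, convexity gives $f(N_n)\le f(N)$.

Represent $f$ on $L^\infty$ by Corollary 5.1, and let $\gamma(\xi)<\infty$. By the symmetry of $N_n$ and Chebyshev's integral inequality,

$$f(N)+\gamma(\xi)\ge\langle N_n,\xi\rangle\ge\mathrm E[|N_n|]\int_0^{1/2}\big(q_\xi(1-t)-q_\xi(t)\big)dt .$$

As $\mathrm E[|N_n|]\to\infty$, the integral vanishes, and $\xi$ is constant. So on $L^\infty$, the value $f(X)$ depends only on $\mathrm E[X]$. □

### 5.3 Preferences for diversification

For continuous law-invariant preferences, diversification implies risk aversion; see Dekel (1989). Since Theorem 4.4(i) concerns sets, it suffices to require continuity in the weight of a single asset.

**Corollary 5.3** *Let $\Phi$ satisfy* ($\nabla_2$), *and let $f:M^\Phi\to\mathbb R$ be law-invariant and quasi-convex. If $t\mapsto f(X+tY)$ is continuous for all $X,Y\in M^\Phi$, then $f$ is norm-continuous and increasing in the convex order.*

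*Proof.* Each set $\{f<a\}$ is law-invariant, convex and equal to its algebraic interior. So it is open.

Let $X$ be in the closure of $\mathcal C:=\{f\le a\}$, and let $a'>a$. The open segment from a point of $\mathcal C$ to $X$ lies in the open convex set $\{f<a'\}$. Continuity along this segment gives $f(X)\le a'$. Hence $\mathcal C$ is closed, and $f$ is continuous.

By the separation theorem and (2.1), $\mathcal C$ is an intersection of sets of the form $\{X:\langle X,\xi\rangle\le r\}$. With any position, it therefore contains all positions that are smaller in the convex order. □

### 5.4 Stochastic processes and cash flows

Risk measures for unbounded processes are studied in Cheridito et al. (2006). Take $B=C([0,T],\mathbb R^d)$, and let $\mathcal X$ satisfy (H). Then $\mathcal X(B)$ consists of the continuous processes whose supremum norm lies in $\mathcal X$. By Theorem 4.4 with $X_0=0$, a real-valued convex functional that depends only on the law of the path is continuous as soon as it is continuous on deterministic paths.

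The geometry of $B$ matters, as the case of cash flows in $\ell^r$ shows.

**Proposition 5.4**

(i) *The conclusions of Theorem 4.4 hold on $L^p(\ell^r)$ for $1<p,r<\infty$.*

(ii) *For every $\Phi$, there is a discontinuous law-invariant linear functional on $M^\Phi(\ell^1)$ that vanishes on all deterministic cash flows.*

*Proof.* (i) Let $X$ be centered, and let $X_w$ be independent copies of $X$ on $\Omega$, indexed by the finite binary words $w$. The space $L^p(\ell^r)$ has Rademacher type $s:=\min\{p,r,2\}>1$; see Chapter 11 of Diestel et al. (1995). By symmetrization, an average of $2^k$ of the copies has norm at most $C2^{-k(1-1/s)}\|X\|$, where $C$ depends only on $p$ and $r$. Hence the series

$$Y_w:=\sum_{k\ge0}2^{-k}\sum_{u\in\{0,1\}^k}X_{wu}$$

converge, have a common law, and have norm at most a constant times $\|X\|$. For the empty word $\emptyset$, we have $Y_\emptyset=X_\emptyset+(Y_0+Y_1)/2$, and so

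$$X=(X-X_\emptyset)+\tfrac12(Y_\emptyset-Y_0)+\tfrac12(Y_\emptyset-Y_1).$$

This decomposition replaces Proposition 4.2 in the proof of Theorem 4.4.

(ii) Consider a unit payment at a random date $J$, that is, $X=(1_{\{J=j\}})_{j\ge1}$. Choose $\pi_j:=\mathbb P[J=j]$ proportional to $1/(j\log^2(j+1))$, so that $J$ has infinite entropy. Suppose that $X-\mathrm E[X]=\sum_{i=1}^n(Y_i-Y_i')$ with $Y_i\sim Y_i'$ in $M^\Phi(\ell^1)$. Apply (4.1) to each coordinate, integrate over $t$, and sum over the coordinates. This gives

$$\sum_j\pi_j\Big(1+\log\frac1{\pi_j}\Big)\le(2n+1)\Big(1+2\sum_{i=1}^n\mathrm E[|Y_i|]\Big)<\infty,$$

a contradiction. Thus $X\notin\ell^1+\mathcal Z$, and there is a linear functional that vanishes on $\ell^1+\mathcal Z$ but not at $X$. It is law-invariant. It is discontinuous because, by Proposition 3.4, its kernel is dense. □
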